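\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\per}{\operatorname{per}}
\newcommand{\e}{\mathrm{e}}

\title{Sharp Moment Bounds under Limited Negative Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Skorski found the largest $L_d$ norm, up to a constant, of a centered sum of $n$ bounded $k$-wise independent variables with average variance $\sigma^2$, for even $d\leqslant k\leqslant n$. We study how far independence can be relaxed to negative dependence in this result. An explicit example shows that the bound fails when every $k$ summands are only negatively associated, and we prove that the example is optimal up to a constant for all these parameters. In particular, when $4\leqslant d\leqslant n\sigma^2$, the original bound holds under $k$-wise negative association exactly when $k$ is at least of order $\sqrt{dn}/\sigma$. In contrast, it holds already for $k=d$ if every $k$ summands are strongly Rayleigh.
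\end{abstract}

\section{Introduction}

\subsection{Motivation}

Independence can be weakened in two standard ways without losing the concentration of a sum $S=\sum_{i=1}^nX_i$. The first is to require it only of every $k$ summands. This leaves the moments of order $d\leqslant k$ unchanged, which is the basis of the bounds of Schmidt, Siegel and Srinivasan~\cite{SSS} and of Bellare and Rompel~\cite{BR}. Skorski~\cite{Sko} gave these bounds their optimal form for bounded summands with a given total variance. The second way is to replace independence by negative association~\cite{JP}. By a theorem of Shao~\cite{Shao}, this can only decrease the even central moments.

Skorski's estimate is attained, so a substantial improvement of his moment bound has to come from weakening the hypothesis. A natural attempt is to make both relaxations at once. The $d$-th moment depends only on the $d$-dimensional marginals, and for $d=2$ pairwise negative correlation is indeed enough. This leads to the following question.

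\begin{framed}
\begin{quote}
Suppose that the summands are bounded, their average variance is at most $\sigma^2$, and every $k$ of them are \emph{negatively dependent}. How large can the $d$-th moment of $S-\E S$ be, and for which $k$ does the bound for $k$-wise independent sums remain true?
\end{quote}
\end{framed}

\subsection{Our Contribution}

The answer depends on the notion of negative dependence. We prove
\begin{itemize}
\item a lower bound showing that under $k$-wise negative association a new term appears, which can be polynomially larger than Skorski's bound;
\item a matching upper bound, for all $\sigma$ and all even $d\leqslant k\leqslant n$;
\item an extension of Skorski's bound, with no new term, to $k$-wise strongly Rayleigh variables.
\end{itemize}

The notation follows~\cite{Sko}. The symbols $\lesssim$, $\gtrsim$ and $\simeq$ hide absolute constants, $\V$ is the variance, $\|Z\|_d=(\E|Z|^d)^{1/d}$, and logarithms are natural. Throughout, $2\leqslant d\leqslant k\leqslant n$ are integers, $d$ is even, and $0<\sigma\leqslant1$. We put $v=n\sigma^2$ and consider summands with
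\begin{equation}\label{eq:assumption}
|X_i-\E X_i|\leqslant 1,\qquad \sum_{i=1}^n\V[X_i]\leqslant v.
\end{equation}
The main theorem of~\cite{Sko} says that the largest value of $\|S-\E S\|_d$ over $k$-wise independent variables satisfying~\eqref{eq:assumption} is of order
\begin{equation}\label{eq:M}
M=M(v,d)=
\begin{cases}
\sqrt{dv} & \log(d/v)<2,\\
d/\log(d/v) & 2\leqslant\log(d/v)\leqslant d,\\
v^{1/d} & d<\log(d/v).
\end{cases}
\end{equation}

\begin{definition}[Negative dependence]
A finite family of bounded random variables $(X_i)$ is
\begin{itemize}
\item \emph{negatively orthant dependent} (NOD) if $\E\prod_i f_i(X_i)\leqslant\prod_i\E f_i(X_i)$ whenever the functions $f_i\geqslant0$ are all nondecreasing or all nonincreasing;
\item \emph{negatively associated} (NA) if any two nondecreasing functions of disjoint subfamilies have nonpositive covariance.
\end{itemize}
A family of bits $(B_i)$ is
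\begin{itemize}
\item NA$^+$ if it is NA after every reweighting of its law by a factor $\prod_i w_i^{B_i}$ with $w_i>0$ (and hence also after conditioning on the values of some bits);
\item \emph{strongly Rayleigh} (SR) if $\E\prod_iw_i^{B_i}\neq0$ whenever all $w_i\in\mathbb{C}$ have positive imaginary part.
\end{itemize}
We call real variables $(X_i)$ strongly Rayleigh if the bits $\mathbf{1}\{X_i>s_i\}$ are SR for every choice of thresholds $s_i$. A property holds \emph{$k$-wise} if every subfamily of at most $k$ variables has it.
\end{definition}

For bits the two meanings of SR agree, and
\[
\text{independent}\ \Rightarrow\ \text{SR}\ \Rightarrow\ \text{NA}^+\ \Rightarrow\ \text{NA}\ \Rightarrow\ \text{NOD},
\]
where the second implication is due to Borcea, Br\"and\'en and Liggett~\cite{BBL}. The first and the last implication also hold for real variables.

\subsubsection{Sharp Bounds for $k$-wise Negatively Associated Sums}

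\begin{theorem}[Moments under $k$-wise negative association]\label{thm:NA}
Let $d\leqslant k\leqslant n$, with $d\geqslant2$ even. Then
\begin{equation}\label{eq:main}
\sup_{(X_i)}\|S-\E S\|_d\simeq M(v,d)+v^{1/d}R^{1-2/d},
\qquad
R=\min\left(\frac{dn}{k},\ n\sigma\sqrt{\frac dk}\right),
\end{equation}
where the supremum is over all $k$-wise NA variables satisfying~\eqref{eq:assumption}.

The upper bound holds more generally for $k$-wise NOD variables. The lower bound is attained by $X_i=bB_i$, where $0<b\leqslant1$ and the bits $B_i$ are exchangeable and $k$-wise NA$^+$.
\end{theorem}

\begin{remark}[The case $k=d$]
For $k=d$ and $\sigma=1$ the right side of~\eqref{eq:main} is of order $n^{1-1/d}$, whereas $M=\sqrt{dn}$. The upper bound $n^{1-1/d}$ already follows from $\V[S]\leqslant n$ and $|S-\E S|\leqslant n$. So in this case $d$-wise negative association gains only a constant factor over pairwise negative correlation.
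\end{remark}

\begin{remark}[Intermediate notions]
The same formula holds for every class that lies between the two classes in the second part of the theorem. Requiring negative association to survive conditioning, for example, does not help.
\end{remark}

\subsubsection{Sharp Bounds for $k$-wise Strongly Rayleigh Sums}

For the next notion in the chain above, the new term disappears.

\begin{theorem}[Moments under the $k$-wise strong Rayleigh property]\label{thm:SR}
Let $d\leqslant n$, with $d\geqslant 2$ even. If $(X_i)_{i=1}^n$ are $d$-wise strongly Rayleigh and satisfy~\eqref{eq:assumption}, then
\[
\|S-\E S\|_d\lesssim M(v,d).
\]
\end{theorem}

\begin{remark}[Optimality]
This class contains all $d$-wise independent families. Hence the theorem includes the upper bound of~\cite{Sko} and is sharp. The order $d$ in the hypothesis cannot be lowered. For fixed $d$, unbiased $(d-1)$-wise independent bits can all equal $1$ with probability of order $n^{1-d/2}$~\cite{PYY}, and then the $d$-th central moment is at least of order $n^{d/2+1}$.
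\end{remark}

\subsubsection{Techniques}

The proof in~\cite{Sko} starts by passing to a fully independent family with the same $d$-dimensional marginals. That step has no counterpart here, because locally negatively dependent marginals need not come from any negatively associated family (see Proposition~\ref{prop:four}). We use three lemmas in its place.

\paragraph{The Extreme Distribution.}
The \emph{slice} $m$ is the set of strings in $\{0,1\}^n$ with exactly $m$ ones. Our example is a mixture of two slices.

\begin{lemma}[Two slices]\label{lem:slices}
Let $k\leqslant n/4$ and $1\leqslant\Delta\leqslant m\leqslant n/4$ be positive integers, and let
\[
0<\eta\leqslant\frac{m}{4\Delta^2}\,\e^{-2k\Delta/n}.
\]
Draw $B$ uniformly from the slice $m$ with probability $1/(1+\eta)$, and uniformly from the slice $m-\Delta$ otherwise. Then the bits $B_1,\ldots,B_n$ are $k$-wise NA$^+$.
\end{lemma}

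\begin{remark}[Interpretation]
Exchangeable bits are NA$^+$ when the distribution of their sum satisfies Newton's inequalities. A single slice satisfies them with a margin of about $1/m$, and we spend this margin on a second, distant slice. For $\Delta\leqslant n/k$ that slice may have weight of order $\min(1,m/\Delta^2)$, which is the most that Chebyshev's inequality allows. The strong Rayleigh property asks for a real-rooted generating function, of which Newton's inequalities are only a consequence.
\end{remark}

\paragraph{Mixed Moments and Permanents.}
For Theorem~\ref{thm:SR} we show that covariances control all mixed central moments. We write $\per$ for the permanent.

\begin{lemma}[Permanent bound]\label{lem:per}
Let $B_1,\ldots,B_j$ be strongly Rayleigh bits, $j\geqslant2$. Put $\Gamma_{il}=-\Cov(B_i,B_l)$ for $i\neq l$, and $\Gamma_{ii}=0$. Then $\Gamma$ has nonnegative entries and
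\[
\Big(\E\prod_{i=1}^j(B_i-\E B_i)\Big)^2\leqslant\frac{j^j}{j!}\per\Gamma\leqslant\e^j\per\Gamma .
\]
\end{lemma}

These local bounds must then be added over all sets of $j$ variables. The only global information we use is $\V[S]\geqslant0$, which bounds the total negative covariance by $v$. The next lemma shows that this is enough.

\begin{lemma}[Summing square roots of permanents]\label{lem:sum}
Let $(\Omega,\nu)$ be a finite measure space. Let $\gamma:\Omega^2\to[0,\infty)$ be bounded and measurable with $\gamma(x,x)=0$ for all $x$, and put $\kappa=\int\gamma\,d\nu^2$. Then for every $j\geqslant2$
\[
\frac1{j!}\int_{\Omega^j}\sqrt{\per\,[\gamma(x_a,x_b)]_{a,b=1}^j}\;d\nu^j(x)\leqslant\Big(\frac{8\e\kappa}{j}\Big)^{j/2}.
\]
\end{lemma}

\begin{remark}[Proof techniques]
The Cauchy--Schwarz inequality would introduce a dependence on $\nu(\Omega)$. We instead split every permutation without fixed points into two systems of disjoint paths. This bounds the permanent by the square of a sum that is easy to integrate.
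\end{remark}

\subsection{Related Work}

When the \emph{whole} family is negatively dependent, much is known. Chernoff bounds were proved by Panconesi and Srinivasan~\cite{PS}, moment comparisons by Shao~\cite{Shao}, and concentration of Lipschitz functions of strongly Rayleigh bits by Pemantle and Peres~\cite{PP}. These results do not apply under a $k$-wise hypothesis.

The closest work under a local hypothesis is the product-moment method of Schmidt, Siegel and Srinivasan~\cite{SSS}; see~\cite{PR,SSV} for later developments. It uses only upper bounds on expectations of products of $k$ nonnegative summands, and so it applies under $k$-wise negative correlation. The upper bound in Theorem~\ref{thm:NA} is a variance-sensitive form of that idea, combined with a truncation. We are not aware of earlier lower bounds for $k$-wise NA sums, or of moment bounds for $k$-wise SR sums.

Several ingredients come from other settings. Mixtures of slices are the usual extreme examples for $k$-wise independence~\cite{PYY,DILV}, and we verify ours with Pemantle's criterion~\cite{Pem}. The fact that the first two elementary symmetric polynomials of real numbers control the others was applied to limited independence by Gopalan and Yehudayoff~\cite{GY}. Lemma~\ref{lem:per} combines it with matrix scaling and the van der Waerden bound, a pairing used by Linial, Samorodnitsky and Wigderson~\cite{LSW} to approximate permanents.

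\subsection{Applications}

\subsubsection{How Much Negative Dependence Gives Gaussian Moments}

\begin{corollary}\label{cor:threshold}
Let $d$ be even with $4\leqslant d\leqslant v$, and put $k^*=\sqrt{dn}/\sigma$. If $k^*\leqslant k\leqslant n$, all $k$-wise NOD variables satisfying~\eqref{eq:assumption} obey $\|S-\E S\|_d\lesssim\sqrt{dv}$. If $d\leqslant k\leqslant k^*$, there are $k$-wise NA variables satisfying~\eqref{eq:assumption} with
\[
\|S-\E S\|_d\gtrsim(k^*/k)^{1/4}\sqrt{dv}.
\]
\end{corollary}

Indeed, here $M=\sqrt{dv}$ and $k^*\leqslant n$. The new term in~\eqref{eq:main} is of order $M\cdot(R/M)^{1-2/d}$, and $R/M=\min(k^*/k,\sqrt{n/k})$. This ratio is at most $1$ for $k\geqslant k^*$ and at least $\sqrt{k^*/k}$ for $k\leqslant k^*$.

For unbiased bits and deviations of order $\sqrt{dn}$, the product-moment method of~\cite{SSS} uses $k$ of order $\sqrt{dn}$, while the central moment method of~\cite{SSS,BR} uses $k$ of order $d$. The corollary shows that, for constant $\sigma$, Gaussian moment bounds under negative association require the larger value. Table~\ref{tab} collects the results.

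\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|l|}
\hline
Every $k$ summands are & Largest $\|S-\E S\|_d$ & $k$ needed for $M$ & Source\\
\hline
independent & $M$ & $d$ & Skorski~\cite{Sko}\\
strongly Rayleigh & $M$ & $d$ & Theorem~\ref{thm:SR}\\
NA or NOD & $M+v^{1/d}R^{1-2/d}$ & $\simeq\sqrt{dn}/\sigma$ & Theorem~\ref{thm:NA}\\
\hline
\end{tabular}
\caption{Orders of magnitude under~\eqref{eq:assumption}, for even $d\leqslant k\leqslant n$. The third column refers to the range $4\leqslant d\leqslant v$.}
\label{tab}
\end{table}

\subsubsection{Tail Bounds}

\begin{corollary}\label{cor:tail}
Let $2\leqslant k\leqslant\sqrt n/\sigma$ and $\sqrt v\leqslant t\leqslant v/16$. Over $k$-wise NA variables satisfying~\eqref{eq:assumption},
\[
\frac{v}{t^2}\,\e^{-6kt/n}\ \lesssim\ \sup_{(X_i)}\Pr[|S-\E S|\geqslant t]\ \lesssim\ \frac{v}{t^2}\,\e^{-kt/(3n)}.
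\]
\end{corollary}

In this range Chebyshev's inequality is therefore optimal, up to a constant, as long as $t\lesssim n/k$.

\subsubsection{Limits of Exact Majorization}

A central lemma of~\cite{Sko} states that the even moments of a sum of independent symmetric variables in $[-1,1]$ are at most those of an i.i.d.\ sum with values in $\{-1,0,1\}$ and the same total variance. For $\sigma=1$ and $d=4$ this gives $\E S^4\leqslant3n^2-2n$. Unlike the bound $M$, this exact comparison does not extend to the setting of Theorem~\ref{thm:SR}.

\begin{proposition}\label{prop:four}
For every sufficiently large even square $n$ there are $4$-wise strongly Rayleigh uniform signs $X_1,\ldots,X_n$ with $\E S^4=4n^2$.
\end{proposition}

By Shao's theorem, no negatively associated family of $n$ signs has the same $4$-dimensional marginals. So Theorem~\ref{thm:SR} cannot be reduced to the global theory by matching marginals.

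\section{Preliminaries}

\subsection{Exchangeable Bits}

\begin{proposition}[{Pemantle~\cite[Theorem 2.7]{Pem}; see also~\cite{KN}}]\label{prop:pem}
Suppose that $k$ bits take each pattern with $j$ ones with probability $q_j$. If $\{j:q_j>0\}$ is an interval and $q_j^2\geqslant q_{j-1}q_{j+1}$ for $0<j<k$, then the bits are NA$^+$.
\end{proposition}

The first part of the next statement is a consequence of the Grace--Walsh--Szeg\H{o} theorem.

\begin{proposition}[\cite{BBL}]\label{prop:gws}
Exchangeable bits are SR if the polynomial $\E w^{B_1+\cdots+B_k}$ has only real zeros. Subfamilies of SR bits are SR.
\end{proposition}

\subsection{Permanents}

\begin{proposition}[Van der Waerden bound~\cite{Ego,Fal}]\label{prop:vdw}
A doubly stochastic $j\times j$ matrix has permanent at least $j!/j^j$.
\end{proposition}

We also need the classical symmetric form of Sinkhorn scaling.

\begin{proposition}\label{prop:scaling}
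If $A$ is a symmetric matrix with positive entries, there are $a_i>0$ such that $(a_iA_{il}a_l)_{i,l}$ is doubly stochastic.
\end{proposition}

\begin{proof}
On the set of positive vectors with $\prod_ia_i=1$, the form $a^{\top}Aa$ has compact sublevel sets, so it attains its minimum. By Lagrange multipliers, $a_i(Aa)_i$ does not depend on $i$ at a minimizer. Rescale $a$ to make this value $1$.
\end{proof}

\subsection{The Function $M$}

\begin{proposition}[Binomial moments~\cite{Sko}]\label{prop:binomial}
If $S\sim\mathrm{Binom}(n,p)$ with $0<p\leqslant1/2$, and $2\leqslant d\leqslant n$ is even, then $\|S-\E S\|_d\simeq M(np,d)$.
\end{proposition}

Adjacent branches of~\eqref{eq:M} agree up to constants near their common boundary, so $M(v/2,d)\simeq M(v,d)$. Write $L=\log(d/v)$, so that $\sqrt{dv}=d\e^{-L/2}$. In the second branch $\sqrt{dv}/M=L\e^{-L/2}\leqslant1$. In the third, $\sqrt{dv}/M\leqslant d\e^{-L(1/2-1/d)}\leqslant d\e^{1-d/2}\leqslant2$. Thus $\sqrt{dv}\leqslant2M$ always, and consequently
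\begin{equation}\label{eq:absorb}
v^{1/d}x^{1-2/d}\leqslant\max(\sqrt v,x)\leqslant 8M\qquad\text{for }0<x\leqslant4\sqrt{dv}.
\end{equation}

Both of our upper bounds reduce to estimating
\[
H(\lambda)=\frac d\lambda\Big(\exp\big(61\,v\lambda^2\e^{2\lambda}\big)-1\Big)^{1/d}.
\]

\begin{proposition}\label{prop:H}
There is $\lambda_0=\lambda_0(v,d)>0$ such that $H(\lambda_0)\lesssim M$ and
\[
H(\lambda)\lesssim v^{1/d}(d/\lambda)^{1-2/d}\qquad\text{for all }0<\lambda\leqslant\lambda_0 .
\]
\end{proposition}

\begin{proof}
Let $\lambda_0=\e^{-1}\sqrt{d/v}$ if $L<2$, and $\lambda_0=\min(L,d)/4$ otherwise. In both cases $\lambda_0\leqslant d$ and $v\lambda_0^2\e^{2\lambda_0}\leqslant d$. In the first case this holds because $\lambda_0<1$, and in the second because $\lambda_0^2\e^{2\lambda_0}\leqslant\e^{4\lambda_0}\leqslant\e^L$. For $\lambda\leqslant\lambda_0$, the inequality $\e^x-1\leqslant x\e^x$ now gives
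\[
H(\lambda)\lesssim\frac d\lambda(v\lambda^2)^{1/d}\simeq v^{1/d}(d/\lambda)^{1-2/d}.
\]
It remains to bound the last expression at $\lambda_0$. If $L<2$, then $d/\lambda_0=\e\sqrt{dv}$ and~\eqref{eq:absorb} applies. If $2\leqslant L\leqslant d$, then $d/\lambda_0=4M\geqslant1$ and $v^{1/d}\leqslant d^{1/d}\leqslant2$, so it is at most $8M$. If $L>d$, then $d/\lambda_0=4$, so it is at most $4M$.
\end{proof}

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:slices}}

The hypotheses remain true when $k$ decreases, so it is enough to consider exactly $k$ coordinates. Write $(x)_j$ for the falling factorial. Put $j_0=\min(k,m)$ and $N=n-m-k+1$, and note that $N>n/2>m$. A given pattern with $j$ ones has probability $q_j=0$ if $j>j_0$. If $j\leqslant j_0$, its probability is
\[
q_j=\frac{h_j(1+\eta\rho_j)}{1+\eta}>0,\qquad
h_j=\frac{(m)_j(n-m)_{k-j}}{(n)_k},\qquad
\rho_j=\frac{(m-\Delta)_j(n-m+\Delta)_{k-j}}{(m)_j(n-m)_{k-j}}.
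\]
By Proposition~\ref{prop:pem}, we only have to show $q_j^2\geqslant q_{j-1}q_{j+1}$ for $1\leqslant j<j_0$.

We first compute the margin provided by the slice $m$. Since $h_{j+1}/h_j=(m-j)/(N+j)$,
\begin{equation}\label{eq:margin}
\frac{h_j^2}{h_{j-1}h_{j+1}}\geqslant1+\frac1{m-j}\qquad(1\leqslant j<j_0).
\end{equation}

Next, for $0\leqslant j<j_0$ we have $\rho_{j+1}=r_j\rho_j$, where
\[
r_j=\Big(1-\frac{\Delta}{m-j}\Big)_+\Big(1-\frac{\Delta}{N+j+\Delta}\Big).
\]
The sequence $r_j$ is nonincreasing. Indeed, it vanishes for $j\geqslant m-\Delta$, and for real $0\leqslant j<m-\Delta$ its logarithm has derivative
\[
-\frac{\Delta}{(m-j)(m-j-\Delta)}+\frac{\Delta}{(N+j)(N+j+\Delta)}<0 .
\]
Also $\rho_0\leqslant(1+\Delta/N)^k\leqslant\e^{2k\Delta/n}$ and $r_j\leqslant1-1/(m-j)$. The product of the latter bounds telescopes. Together with $N>m$ this gives
\begin{equation}\label{eq:rho}
\rho_j\leqslant\e^{2k\Delta/n}\,\frac{m-j}{m},\qquad 0\leqslant1-r_j\leqslant\frac{2\Delta}{m-j}.
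\end{equation}

Now fix $1\leqslant j<j_0$, and put $u=\eta\rho_{j-1}$ and $r=r_{j-1}$. Then $\eta\rho_j=ur$ and $\eta\rho_{j+1}\leqslant ur^2$, so
\[
(1+\eta\rho_{j-1})(1+\eta\rho_{j+1})-(1+\eta\rho_j)^2\leqslant(1+u)(1+ur^2)-(1+ur)^2=u(1-r)^2 .
\]
By~\eqref{eq:rho} and the assumption on $\eta$,
\[
u(1-r)^2\leqslant\eta\,\e^{2k\Delta/n}\,\frac{4\Delta^2}{m(m-j+1)}\leqslant\frac1{m-j}.
\]
Therefore
\[
\frac{(1+\eta\rho_{j-1})(1+\eta\rho_{j+1})}{(1+\eta\rho_j)^2}\leqslant1+\frac1{m-j},
\]
and comparison with~\eqref{eq:margin} gives $q_j^2\geqslant q_{j-1}q_{j+1}$. \qed

\subsection{Proof of Lemma~\ref{lem:per}}

Let $p_i=\E B_i$ and $\mu=\E\prod_i(B_i-p_i)$. For a vector $a$ with positive entries consider
\[
P(z)=\E\prod_{i=1}^j\big(1+za_i(B_i-p_i)\big).
\]
If $\operatorname{Im}z>0$, then
\[
P(z)=\prod_i(1-za_ip_i)\cdot\E\prod_iw_i^{B_i},\qquad
w_i=\frac{1+za_i(1-p_i)}{1-za_ip_i},\qquad
\operatorname{Im}w_i=\frac{a_i\operatorname{Im}z}{|1-za_ip_i|^2}>0 .
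\]
The strong Rayleigh property gives $P(z)\neq0$. As $P$ has real coefficients and $P(0)=1$, we can write $P(z)=\prod_{l=1}^j(1+y_lz)$ with real $y_l$, some of which may be zero. Comparing the coefficients of $z$, $z^2$ and $z^j$ yields
\[
\sum_ly_l=0,\qquad\sum_ly_l^2=a^{\top}\Gamma a,\qquad\prod_ly_l=\mu\prod_ia_i .
\]
In particular $a^{\top}\Gamma a\geqslant0$. Letting all but two entries of $a$ tend to zero shows that $\Gamma_{il}\geqslant0$. The inequality of arithmetic and geometric means, applied to the numbers $y_l^2$, gives
\begin{equation}\label{eq:amgm}
\mu^2\prod_ia_i^2\leqslant\big(a^{\top}\Gamma a/j\big)^j .
\end{equation}

Let $\Gamma^\varepsilon$ be obtained by adding $\varepsilon>0$ to every entry of $\Gamma$. By Proposition~\ref{prop:scaling}, we can choose $a$ so that $(a_i\Gamma^\varepsilon_{il}a_l)$ is doubly stochastic. Then $a^{\top}\Gamma a\leqslant a^{\top}\Gamma^\varepsilon a=j$, and Proposition~\ref{prop:vdw} gives $\per\Gamma^\varepsilon\cdot\prod_ia_i^2\geqslant j!/j^j$. Hence, by~\eqref{eq:amgm},
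\[
\mu^2\leqslant\prod_ia_i^{-2}\leqslant\frac{j^j}{j!}\per\Gamma^\varepsilon .
\]
Letting $\varepsilon\to0$ finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:sum}}

Since $\gamma$ vanishes on the diagonal, the permanent equals
\[
D(x)=\sum_{\pi}\prod_{a=1}^j\gamma(x_a,x_{\pi(a)}),
\]
where $\pi$ runs over the permutations of $[j]=\{1,\ldots,j\}$ without fixed points. For $y\in\Omega$ let $r(y)=\int\gamma(y,y')\,d\nu(y')$. The function $D$ vanishes almost everywhere on the set where some $r(x_a)=0$. We may therefore assume $\kappa>0$ and integrate only over points with $r>0$. For these put $p(y,y')=\gamma(y,y')/r(y)$, which has integral at most $1$ in $y'$.

A \emph{path system} is a directed graph on $[j]$ whose components are directed paths, where a single vertex counts as a path. Fix $\lambda>0$ and give a path system $F$ the weight
\[
W_F(x)=\prod_{a\text{ starts a path of }F}\lambda r(x_a)\ \prod_{(a\to b)\in F}p(x_a,x_b).
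\]

Given $\pi$, let $F_1$ consist of the edges $a\to\pi(a)$ in which $a$ is the smallest element of its cycle. Let $F_2$ consist of the remaining edges $a\to\pi(a)$. Every cycle has length at least two, so both $F_1$ and $F_2$ are path systems. Each vertex has an incoming edge in exactly one of them and starts a path in the other. Hence
\[
W_{F_1}(x)W_{F_2}(x)=\prod_{a=1}^j\lambda r(x_a)\,p(x_a,x_{\pi(a)})=\lambda^j\prod_{a=1}^j\gamma(x_a,x_{\pi(a)}).
\]
The pair $(F_1,F_2)$ determines $\pi$, and all weights are nonnegative. Summing over $\pi$ therefore gives
\begin{equation}\label{eq:square}
\lambda^jD(x)\leqslant\Big(\sum_FW_F(x)\Big)^2 .
\end{equation}

If $F$ has $\ell$ paths, integrating along each path from its last vertex to its first shows that $\int W_F\leqslant(\lambda\kappa)^\ell$. There are $\frac{j!}{\ell!}\binom{j-1}{\ell-1}$ such systems: order the vertices, cut the list into $\ell$ nonempty pieces, and forget the order of the pieces. By~\eqref{eq:square},
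\[
\frac1{j!}\int\sqrt D\,d\nu^j\leqslant\lambda^{-j/2}\sum_{\ell=1}^j\binom{j-1}{\ell-1}\frac{(\lambda\kappa)^\ell}{\ell!}\leqslant\lambda^{-j/2}\,2^j\e^{\lambda\kappa}.
\]
For $\lambda=j/(2\kappa)$ the right side is $(8\e\kappa/j)^{j/2}$. \qed

\subsection{Proof of Theorem~\ref{thm:NA}}

\paragraph{Lower Bound.}
Independent bits with mean $\sigma^2/2$ satisfy~\eqref{eq:assumption}, and by Proposition~\ref{prop:binomial} they give $\|S-\E S\|_d\gtrsim M$. By~\eqref{eq:absorb}, this settles the case $R\leqslant4\sqrt{dv}$.

Assume now $R>4\sqrt{dv}$. Note that $R=\min(x,\sqrt{vx})$ for $x=dn/k$, so the assumption forces $k\leqslant n/4$. Put
\[
\Delta=\lfloor x/4\rfloor,\qquad m=\max(\Delta,\lfloor v/4\rfloor),\qquad b=\min(1,\sqrt{v/m}),\qquad\eta=\frac{m}{4\Delta^2}\,\e^{-d/2}.
\]
Since $4d\leqslant x\leqslant n$ and $v\leqslant n$, we have $1\leqslant\Delta\leqslant m\leqslant n/4$ and $\Delta\geqslant x/8$. Also $2k\Delta/n\leqslant d/2$. Thus Lemma~\ref{lem:slices} provides exchangeable $k$-wise NA$^+$ bits $B_i$, and we set $X_i=bB_i$. We claim that
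\begin{equation}\label{eq:params}
v/8\leqslant b^2m\leqslant v,\qquad b\Delta\geqslant R/8 .
\end{equation}
The first part holds because $b^2m=\min(m,v)$ and $m\geqslant\max(1,\lfloor v/4\rfloor)\geqslant v/8$. For the second, if $m=\Delta$ then $b\Delta=\min(\Delta,\sqrt{v\Delta})\geqslant R/8$. Otherwise $m\leqslant v/4$, so $b=1$ and $b\Delta\geqslant x/8\geqslant R/8$.

Condition~\eqref{eq:assumption} holds, since $b\leqslant1$ and $\sum_i\V[X_i]\leqslant b^2\sum_i\E B_i\leqslant b^2m\leqslant v$. Moreover~\eqref{eq:params} gives $\eta\leqslant16v/R^2\leqslant1$. So the slice $m-\Delta$ is chosen with probability at least $\eta/2$, and on it $|S-\E S|=b\Delta/(1+\eta)\geqslant b\Delta/2$. Hence
\[
\E|S-\E S|^d\geqslant\frac\eta2\Big(\frac{b\Delta}2\Big)^d=\frac{b^2m\,(b\Delta)^{d-2}}{8\,(2\sqrt\e)^d}\geqslant\frac{vR^{d-2}}{(16\sqrt\e)^d}.
\]
The better of the two examples gives the lower bound in~\eqref{eq:main}.

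\paragraph{Upper Bound.}
We replace the exponential function by the polynomial
\[
\Phi(x)=(1+x/k)^k-1-x .
\]
It is nonnegative for $x\geqslant-k$ by Bernoulli's inequality. For $x\geqslant0$ it is nondecreasing, and $\Phi(x)\geqslant\binom kd(x/k)^d\geqslant(x/d)^d$.

\begin{lemma}\label{lem:oneside}
Let $U_i\in[-a_i,1]$ be centered and $k$-wise NOD, with $\sum_i\V[U_i]\leqslant v$. Put $T=\sum_iU_i$. If $\lambda>0$ and $\lambda\sum_ia_i\leqslant k$, then
\[
\E\,\Phi(\lambda T)\leqslant\exp(v\lambda^2\e^\lambda)-1\qquad\text{and}\qquad\|T_+\|_d\leqslant H(\lambda).
\]
\end{lemma}

\begin{proof}
Write
\[
1+\frac{\lambda T}k=\Big(1-\frac\lambda k\sum_ia_i\Big)+\frac\lambda k\sum_i(U_i+a_i),
\]
where every term is nonnegative. The $k$-th power is a nonnegative combination of monomials, each in at most $k$ of the variables $U_i+a_i$. By the NOD property, the expectation of each monomial is at most its value for independent variables with the same marginals. If $T'$ is the corresponding independent sum, then
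\[
\E(1+\lambda T/k)^k\leqslant\E(1+\lambda T'/k)^k\leqslant\E\e^{\lambda T'}\leqslant\exp(v\lambda^2\e^\lambda).
\]
The last step uses $\e^{\lambda u}\leqslant1+\lambda u+\lambda^2u^2\e^\lambda$ for $u\leqslant1$. As $\E T=0$, the first claim follows. The second follows from $(\lambda T_+/d)^d\leqslant\Phi(\lambda T)$, which holds because $\lambda T\geqslant-k$.
\end{proof}

Let $(X_i)$ be $k$-wise NOD and satisfy~\eqref{eq:assumption}, and put $Y_i=X_i-\E X_i$. We truncate from below at the level $\tau=\min(1,\sigma\sqrt{k/d})$, for which $R=dn\tau/k$. Define
\[
V_i=\max(Y_i,-\tau),\qquad Z_i=V_i-Y_i\geqslant0,\qquad U_i=V_i-\E V_i ,
\]
and let $T=\sum_iU_i$ and $Z=\sum_iZ_i$. Since $\E V_i=\E Z_i$,
\begin{equation}\label{eq:split}
S-\E S=T+(\E Z-Z).
\end{equation}
If $\tau=1$, then $Z=0$. Otherwise $Z_i=(-Y_i-\tau)_+\leqslant Y_i^2/(4\tau)$, so $\E Z\leqslant v/(4\tau)=R/4$. In both cases $\E Z\leqslant R\leqslant n\tau$.

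Each $U_i$ is a nondecreasing $1$-Lipschitz function of $Y_i$. So the $U_i$ are $k$-wise NOD and $\sum_i\V[U_i]\leqslant v$. They lie in $[-a_i,1]$ with $a_i=\tau+\E Z_i$, and $\sum_ia_i\leqslant2n\tau=2kR/d$. Lemma~\ref{lem:oneside} applies with $\lambda=\min(\lambda_0,d/(2R))$, and Proposition~\ref{prop:H} gives
\[
\|T_+\|_d\leqslant H(\lambda)\lesssim M+v^{1/d}R^{1-2/d}.
\]

Each $Z_i$ is a nonnegative, nonincreasing, $1$-Lipschitz function of $Y_i$. So the $Z_i$ have nonpositive pairwise covariances, and $\V[Z]\leqslant v$. Since $\E Z-Z\leqslant R$, we get $\E(\E Z-Z)_+^d\leqslant vR^{d-2}$.

By~\eqref{eq:split}, these two estimates bound $\|(S-\E S)_+\|_d$ as required. The variables $-X_i$ are also $k$-wise NOD, which gives the same bound for the negative part. \qed

\subsection{Proof of Theorem~\ref{thm:SR}}

Let $Y_i=X_i-\E X_i\in[-1,1]$. Equip $\Omega=[n]\times[-1,1]$ with the product of counting measure and Lebesgue measure. For $(i,s)\in\Omega$ put $\xi_{i,s}=\mathbf1\{Y_i>s\}-\Pr[Y_i>s]$. For every smooth $f$,
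\begin{equation}\label{eq:layer}
f(Y_i)-\E f(Y_i)=\int_{-1}^1f'(s)\,\xi_{i,s}\,ds .
\end{equation}

\paragraph{Mixed Moments.}
Define $\gamma((i,s),(l,t))=-\E\xi_{i,s}\xi_{l,t}$ for $i\neq l$, and $\gamma=0$ for $i=l$. This kernel is nonnegative by Lemma~\ref{lem:per}. By~\eqref{eq:layer} with $f(y)=y$, its integral is
\[
\kappa=-\sum_{i\neq l}\E Y_iY_l=\sum_i\V[X_i]-\V[S]\leqslant v .
\]
Put
\[
A_j=\sum_{J\subseteq[n],\,|J|=j}\ \int_{[-1,1]^J}\Big|\E\prod_{i\in J}\xi_{i,s_i}\Big|\,ds .
\]
Clearly $A_1=0$. For $2\leqslant j\leqslant d$, the bits $\mathbf1\{Y_i>s_i\}$, $i\in J$, are strongly Rayleigh. Lemma~\ref{lem:per} therefore bounds the integrand by $\e^{j/2}$ times the square root of the corresponding permanent of $\gamma$. Each set $J$ occurs in $j!$ orders in an integral over $\Omega^j$, so Lemma~\ref{lem:sum} gives
\begin{equation}\label{eq:Aj}
A_j\leqslant(8\e^2\kappa/j)^{j/2}\leqslant(60v/j)^{j/2}\qquad(2\leqslant j\leqslant d).
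\end{equation}

\paragraph{Expansion of the Moment.}
Let $\varphi_i(z)=\E\e^{zY_i}$. Apply~\eqref{eq:layer} with $f(y)=\e^{zy}$ to every factor of $\prod_i\e^{zY_i}$ and expand the product. This yields
\begin{equation}\label{eq:expansion}
\E\e^{z(S-\E S)}=\sum_{J\subseteq[n]}\ \prod_{i\notin J}\varphi_i(z)\cdot z^{|J|}\int_{[-1,1]^J}\e^{z\sum_{i\in J}s_i}\ \E\prod_{i\in J}\xi_{i,s_i}\,ds .
\end{equation}
Sets with $|J|>d$ do not contribute to the coefficient of $z^d$, which is why a $d$-wise hypothesis is sufficient.

Write $f\preceq g$ if every Taylor coefficient of $f$ is, in absolute value, at most that of $g$. Let $\psi(z)=\e^z-1-z$. Since $\E Y_i=0$ and $|\E Y_i^r|\leqslant\V[X_i]$ for $r\geqslant2$, we have $\varphi_i\preceq1+\V[X_i]\psi\preceq\exp(\V[X_i]\psi)$. Hence $\prod_{i\notin J}\varphi_i\preceq\e^{v\psi}$. Also $\e^{z\sum_{i\in J}s_i}\preceq\e^{|J|z}$. So the coefficient of $z^d$ in~\eqref{eq:expansion} is at most the coefficient of $z^d$ in
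\[
G(z)=\e^{v\psi(z)}\Big(1+\sum_{j=2}^dA_j(z\e^z)^j\Big).
\]
This series has nonnegative coefficients and $G(0)=1$. Therefore, for every $\lambda>0$,
\begin{equation}\label{eq:G}
\E(S-\E S)^d\leqslant d!\,\lambda^{-d}\,(G(\lambda)-1).
\end{equation}

\paragraph{Estimating $G$.}
Let $y=60v\lambda^2\e^{2\lambda}$ and $t_r=(y/2)^r/r!$. By~\eqref{eq:Aj}, $A_j(\lambda\e^\lambda)^j\leqslant(y/j)^{j/2}$. For $j=2r$ this is at most $t_r$. For $j=2r+1$ it is at most $\sqrt{t_rt_{r+1}}\leqslant(t_r+t_{r+1})/2$, because
\[
2^j\,r!\,(r+1)!=(2\cdot4\cdots2r)\,(2\cdot4\cdots(2r+2))\leqslant j^j .
\]
Here we used $2r(2r+2)\leqslant j^2$ and bounded each of the other $j-2$ factors by $j$. It follows that
\[
1+\sum_{j=2}^dA_j(\lambda\e^\lambda)^j\leqslant1+2\sum_{r\geqslant1}t_r=2\e^{y/2}-1\leqslant\e^y .
\]
Since $\psi(\lambda)\leqslant\lambda^2\e^{2\lambda}$, we obtain $G(\lambda)\leqslant\exp(61v\lambda^2\e^{2\lambda})$. As $d$ is even, \eqref{eq:G} gives $\|S-\E S\|_d\leqslant H(\lambda)$ for every $\lambda>0$. Take $\lambda=\lambda_0$ and apply Proposition~\ref{prop:H}. \qed

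\subsection{Proof of Corollary~\ref{cor:tail}}

The assumptions imply $v\geqslant256$ and $k\leqslant n/\sqrt v\leqslant n/16$.

For the lower bound take $m=\lfloor v/4\rfloor\geqslant v/5$ and $\Delta=\lceil2t\rceil\leqslant3t\leqslant m$. Apply Lemma~\ref{lem:slices} with the largest permitted $\eta$, which is at most $1$ because $\Delta^2\geqslant v$. The resulting bits satisfy~\eqref{eq:assumption}. Their sum deviates from its mean by at least $\Delta/2\geqslant t$ with probability at least
\[
\frac\eta2\geqslant\frac{v}{360\,t^2}\,\e^{-6kt/n}.
\]

For the upper bound apply Lemma~\ref{lem:oneside} to $U_i=X_i-\E X_i$, with $a_i=1$ and $\lambda=k/n$. Since $\lambda\leqslant1$ and $v\lambda^2\leqslant1$, it gives $\E\Phi(\lambda(S-\E S))\lesssim v\lambda^2$. For $0\leqslant u\leqslant k$,
\[
\Phi''(u)=(1-1/k)(1+u/k)^{k-2}\geqslant(1+u/k)^k/8\geqslant2^u/8 .
\]
Hence $\Phi(x)\geqslant\int_{x/2}^x(x-u)\Phi''(u)\,du\geqslant x^2\e^{x/3}/64$ for $0\leqslant x\leqslant k$. Markov's inequality at $x=\lambda t$ bounds the upper tail. The lower tail follows by considering $-X_i$. \qed

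\subsection{Proof of Proposition~\ref{prop:four}}

Let the signs be exchangeable, with $S$ equal to each of $\pm6\sqrt n$ with probability $1/648$ and to $0$ otherwise. This law is invariant under changing all signs, so each sign is uniform and all mixed moments of odd order vanish. We have $\E S^2=n/9$ and $\E S^4=4n^2$.

Put $\mu_2=\E X_1X_2$ and $\mu_4=\E X_1X_2X_3X_4$. Expanding the powers of $S$ gives
\[
\E S^2=n+(n)_2\,\mu_2,\qquad\E S^4=3n^2-2n+(6n-8)(n)_2\,\mu_2+(n)_4\,\mu_4 .
\]
So $n\mu_2\to-8/9$ and $n^2\mu_4\to19/3$ as $n\to\infty$. Therefore
\[
Q_n(z)=\E\prod_{i=1}^4(z+\sqrt nX_i)=z^4+6n\mu_2z^2+n^2\mu_4\ \longrightarrow\ z^4-\tfrac{16}3z^2+\tfrac{19}3 .
\]
The limit has four distinct real zeros, given by $z^2=(8\pm\sqrt7)/3$. For large $n$, the polynomial $Q_n$ thus has four distinct real zeros, all different from $\sqrt n$. With $B_i=(1+X_i)/2$,
\[
Q_n(z)=(z-\sqrt n)^4\,\E w^{B_1+\cdots+B_4},\qquad w=\frac{z+\sqrt n}{z-\sqrt n}.
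\]
So $\E w^{B_1+\cdots+B_4}$ has four distinct real zeros, and hence no other zeros. By Proposition~\ref{prop:gws}, the signs are $4$-wise strongly Rayleigh. \qed

\section{Conclusion}

Skorski's moment bound extends from $k$-wise independent to $k$-wise strongly Rayleigh variables. It does not extend to $k$-wise negative association, even when that property is required under all conditionings and reweightings of the bits. For even $d\leqslant k\leqslant n$, the worst case in this larger class is attained, up to a constant, either by independent bits or by a scaled mixture of two slices. We have not optimized the constants. Proposition~\ref{prop:four} shows that the extreme moments in the strongly Rayleigh case can exceed the independent ones, and their exact values remain open.

\end{document}
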